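# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR NONDEGENERATE POISSON SUBSAMPLING IN MULTINOMIAL LOGISTIC MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ye, Yu and Ai (2025) stated a conditional central limit theorem for the Poisson subsample estimator in multinomial logistic models with four links. We give a short, self-contained proof based on two observations. For every link, the reciprocal of a category probability is a sum of exponentials. Moreover, the gradient of the subsample log-likelihood points inward on a small sphere around an explicit linear approximation. Under the original assumptions, with an interior true parameter, this gives a linear expansion with remainder $O_P(n^{-1})$, where $n$ is the expected subsample size. Asymptotic normality follows with no further condition when the sampling fraction tends to zero. At other sampling fractions we prove it under a weak lower bound on the variance. The original statement has no such bound, and an example shows that it can fail without one.

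*Key words and phrases:* Categorical data; Concavity; Cumulant generating function; Poisson subsampling.

## 1. Introduction

When a dataset is too large for repeated likelihood evaluations, one can fit the model to a weighted random subsample. The inclusion probabilities are then chosen to make the asymptotic variance small, so the method depends on a central limit theorem. This approach was developed by Wang et al. (2018) for logistic regression, by Yao and Wang (2019) for softmax regression, and by Yu et al. (2022) for quasi-likelihood estimation. Ye et al. (2025) extended it to four multinomial links under partial proportional odds. Their Theorem 1, on the asymptotic normality of the subsample estimator, is the basis of their optimal design and the subject of this paper.

There are three familiar ways to prove such a theorem. One establishes consistency first and then expands the score equation. Wang and Xi (2026), for example, do so with a uniform law for the weighted Hessian. Another follows Hjort and Pollard (2011), who upgrade pointwise convergence of convex functions to uniform convergence and then compare minimizers. A third locates a root of the score by a fixed point theorem (Kuchibhotla, 2018). Each still needs derivative bounds for the model at hand. So does the general subsampling theorem of Wang et al. (2022), which asks for a square-integrable Lipschitz constant for the Hessian. With the natural cubic bound, that means six moments of the covariates rather than four.

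Our argument is simpler in two respects. Firstly, no link is differentiated. One identity shows that each negative log-probability is a cumulant generating function, which gives concavity and all derivative bounds for the four links together. Secondly, a single inequality on a sphere gives consistency, the rate and the linear expansion at once. No separate consistency argument, uniform convergence theorem or fixed point theorem is needed. The probabilistic inputs are Markov's inequality, the law of large numbers, and the theorems of Lyapunov and Slutsky.

The original statement needs one correction. It allows any sampling fraction $n/N$, but it can fail when the variance is nearly singular. We prove it as stated, for an interior true parameter, when $n/N\to0$. For arbitrary $n/N$ we prove it under the variance condition (2.6) below.

Several ingredients are old. Concavity for ordinal models is due to Pratt (1981) and Burridge (1981). The use of an inward-pointing score on a sphere goes back at least to Aitchison and Silvey (1958). Our Lemma 2 is a gradient version of the "nearness of argmins" lemma of Hjort and Pollard (2011), and its quadratic remainder is of the Newton–Kantorovich type found in Kuchibhotla (2018, Theorem 2.2). These last two results are the closest to our argument, although neither is invoked. We have not seen the online supplement of Ye et al. (2025), so our comparison is with their main text and the methods above.

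Section 2 gives the setting and the main theorem. Sections 3 and 4 treat the optimal probabilities and the two-step estimator. Section 5 presents the counterexample, and Section 6 concludes. The proofs are in the appended Supplementary Material, where Sections S1 and S2 contain the entire proof of the main theorem.

## 2. Preliminaries

### 2.1 Multinomial Logistic Models

The full data $\mathcal F_N=\{(x_i,y_i)\}_{i=1}^N$ are independent and identically distributed, with $P(y_i=j\mid x_i)=\pi_{ij}(\beta_{true})$ for $j=1,\dots,J$. For $\beta=(\beta_0^T,\dots,\beta_{J-1}^T)^T\in\mathbb R^d$, define the linear predictors
$$\eta_{ij}=x_{i(0)}^T\beta_0+x_{i(j)}^T\beta_j,\qquad j=1,\dots,J-1,$$
where the entries of $x_{i(0)},\dots,x_{i(J-1)}$ are entries of $x_i$ or fixed constants. In matrix form, $\eta_i=Z_i\beta$. The four links are
$$\eta_{ij}=\log\frac{\pi_{ij}}{\pi_{iJ}}\qquad\text{(baseline-category)},\tag{2.1}$$
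$$\eta_{ij}=\log\frac{\pi_{i1}+\dots+\pi_{ij}}{\pi_{i,j+1}+\dots+\pi_{iJ}}\qquad\text{(cumulative)},\tag{2.2}$$
$$\eta_{ij}=\log\frac{\pi_{ij}}{\pi_{i,j+1}}\qquad\text{(adjacent-categories)},\tag{2.3}$$
$$\eta_{ij}=\log\frac{\pi_{ij}}{\pi_{i,j+1}+\dots+\pi_{iJ}}\qquad\text{(continuation-ratio)}.\tag{2.4}$$

Write $\ell_i(\beta)=\log\pi_{iy_i}(\beta)$, $u_i(\beta)=\nabla\ell_i(\beta)$ and $M_N(\beta)=N^{-1}\sum_i\nabla^2\ell_i(\beta)$. Let $\hat\beta_{full}$ maximize $\sum_i\ell_i$ over the parameter space $\Theta$. When the argument of $u_i$ or $M_N$ is omitted, it is $\hat\beta_{full}$.

### 2.2 General Poisson Subsampling

Let $p_1,\dots,p_N\in(0,1]$ be functions of $\mathcal F_N$ with $\sum_ip_i=n$. Given $\mathcal F_N$, draw independent $R_i\sim\text{Bernoulli}(p_i)$ and set $w_i=R_i/p_i$. The estimator $\hat\beta_{sub}$ is any measurable maximizer of $\sum_iw_i\ell_i$ over $\Theta$.

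**Assumption 1.** The set $\Theta$ is compact, and $\beta_{true}$ is an interior point of it.

**Assumption 2.** All $\pi_{ij}(\beta)$ are positive for $\beta\in\Theta$. Under link (2.2), there is a constant $c_0>0$ such that $\eta_{ij}-\eta_{i,j-1}>c_0$ for all $i$, all $2\le j\le J-1$ and all $\beta\in\Theta$.

**Assumption 3.** The matrix $-M_N$ has a positive definite limit in probability.

**Assumption 4.** $E\|x_1\|^4<\infty$.

**Assumption 5.** $\kappa:=n\max_i(Np_i)^{-1}=O_P(1)$.

These are the assumptions of Ye et al. (2025), with two conventions made explicit: the true parameter is interior, and Assumption 2 holds throughout $\Theta$. The first is the usual one, since a maximizer on the boundary need not solve the score equation.

Define
$$V_{Nc}=\frac1{N^2}\sum_{i=1}^N\frac{1-p_i}{p_i}u_iu_i^T,\qquad V_N=M_N^{-1}V_{Nc}M_N^{-1},\qquad\lambda_N=\lambda_{\min}(V_{Nc}).$$
Convergence in distribution *conditional on $\mathcal F_N$ in probability* means that the conditional distribution function converges in probability at every point. The symbols $O_P$ and $o_P$ refer to the joint law of the data and the subsample. Matrix norms are operator norms unless marked otherwise.

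**Theorem 1.** *Let Assumptions 1–5 hold, and let $N\to\infty$ and $n\to\infty$.*

*(i) We have*
$$\hat\beta_{sub}-\hat\beta_{full}=-M_N^{-1}\frac1N\sum_{i=1}^N(w_i-1)u_i+O_P(n^{-1}).\tag{2.5}$$

*(ii) If*
$$n^{3/2}\lambda_N\to\infty\quad\text{in probability},\tag{2.6}$$
*then, conditional on $\mathcal F_N$ in probability,*
$$V_N^{-1/2}(\hat\beta_{sub}-\hat\beta_{full})\to N(0,I_d)\quad\text{in distribution}.\tag{2.7}$$

*(iii) If $n/N\to0$, or if $\max_ip_i$ is bounded by a constant less than one, then $\lambda_N^{-1}=O_P(n)$. Hence (2.6) and (2.7) hold in both cases.*

**Remark 1.** Conclusion (2.7) is that of Theorem 1 in Ye et al. (2025). Condition (2.6) is weaker than the usual requirement that $nV_{Nc}$ stay away from singularity. By Section 5, it cannot simply be deleted.

## 3. Optimal Poisson Subsampling

Theorem 1 leads to choosing the $p_i$ to minimize $\operatorname{tr}(V_N)$. We include the solution, which is Theorem 2 of Ye et al. (2025), with a standard Lagrangian proof. Capped probabilities of this form also appear in Yu et al. (2022) and Wang et al. (2022).

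Let $h_i=\|M_N^{-1}u_i\|$, with order statistics $h_{(1)}\le\dots\le h_{(N)}$. In this section $p_i=0$ is allowed when $h_i=0$, and such a point contributes nothing to $V_N$.

**Theorem 2.** *Let $M_N$ be invertible, let $1\le n<N$ be an integer, and suppose $h_{(N-n)}>0$. Let $k$ be the least integer $s\ge0$ with $(n-s)h_{(N-s)}<\sum_{i\le N-s}h_{(i)}$, and put $\tau=(n-k)^{-1}\sum_{i\le N-k}h_{(i)}$. Among inclusion probabilities with sum $n$, the trace of $V_N$ is minimized by*
$$p_i^{MV}=n\,\frac{h_i\wedge\tau}{\sum_j(h_j\wedge\tau)}.$$

## 4. Practical Implementation

The $h_i$ depend on $\hat\beta_{full}$, so Ye et al. (2025) sample in two steps. A pilot Poisson sample, satisfying Assumption 5 with $n_0$ in place of $n$, gives weights $w_i^0$ and an estimator $\hat\beta_{pilot}$. For fixed $\rho\in(0,1)$ and $n\le N$, define
$$h_i(\beta)=\|M_N^{-1}(\beta)u_i(\beta)\|,\qquad g_i(\beta)=\frac{(1-\rho)h_i(\beta)}{N^{-1}\sum_jh_j(\beta)}+\rho,\qquad p_i(\beta)=\frac{ng_i(\beta)}N\wedge1,$$
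taking $g_i=1$ if the formula is undefined. A second Poisson sample, with probabilities $p_i(\hat\beta_{pilot})$, gives weights $w_i^1$. The estimator $\hat\beta_{ts}$ maximizes $\sum_i(n_0w_i^0+nw_i^1)\ell_i$ over $\Theta$. Let $\grave V_{Nc}$ and $\grave V$ denote $V_{Nc}$ and $V_N$ computed with $p_i(\hat\beta_{full})$.

**Theorem 3.** *Let Assumptions 1–4 hold, with $n_0\to\infty$ and $n_0/n\to0$. Suppose that $n/N\to0$ or, more generally, that $1/\lambda_{\min}(\grave V_{Nc})=O_P(n)$. Then, conditional on $\mathcal F_N$ in probability,*
$$\grave V^{-1/2}(\hat\beta_{ts}-\hat\beta_{full})\to N(0,I_d)\quad\text{in distribution}.$$

This is Theorem 4 of Ye et al. (2025), with a nondegeneracy condition added and with $n_0=o(n)$ in place of $n_0=o(n^{1/2})$. The weaker requirement on the pilot is known in related settings; see Wang and Xi (2026).

## 5. Discussions on Degeneracy

Assumptions 1–5 alone do not imply (2.7), even when $V_N$ is invertible. The following example works for any limiting sampling fraction $c\in(0,1)$.

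Take $J=2$, so that every link gives logistic regression. Let $\eta_{i1}=x_i^T\beta$, $\Theta=[-1,1]^2$, $\beta_{true}=0$ and $n=\lfloor cN\rfloor$. Let $x_i=(1,0)^T$ with probability $c/2$ and $x_i=(0,1)^T$ otherwise. Among the $N_1$ points of the first type, give one point $p_i=1/2$ and the rest $p_i=1$. Give each point of the second type
$$p_i=\frac{n-N_1+1/2}{N-N_1},$$
which tends to $c/(2-c)\in(0,1)$. On the event of vanishing probability where this does not define a design, use $p_i=n/N$.

Assumptions 1–5 hold, with $-M_N\to\operatorname{diag}(c,2-c)/8$. Since $u_i=\{\mathbb I(y_i=1)-\pi_{i1}\}x_i\ne0$, the matrix $V_N$ is diagonal and positive definite with probability tending to one. The weighted log-likelihood is a sum of two functions, one for each coordinate. Given $\mathcal F_N$, the first coordinate of $\hat\beta_{sub}$ therefore depends on a single Bernoulli variable. Thus the first coordinate of $V_N^{-1/2}(\hat\beta_{sub}-\hat\beta_{full})$ takes at most two values, and (2.7) fails.

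## 6. Conclusion

Under Assumptions 1–5, an exponential-sum identity and a gradient inequality give the linear expansion of the subsample estimator for all four links. Normality then follows from Lyapunov's theorem under (2.6), which holds automatically when $n/N\to0$. The random projection and robustness results of Ye et al. (2025) are not treated here.

## Supplementary Material

### S1. Two Lemmas

Let $K$ be the convex hull of $\Theta$. The inequalities $\eta_{ij}-\eta_{i,j-1}>c_0$ are linear in $\beta$, so they extend from $\Theta$ to $K$.

**Lemma 1.** *Under Assumption 2, each $\ell_i$ is smooth and concave on $K$, and the null space of $\nabla^2\ell_i(\beta)$ does not depend on $\beta\in K$. There is a constant $C\ge1$ such that, with $b_i=C(1+\|x_i\|)$ and for all $\beta,\beta'\in K$,*
$$\|u_i(\beta)\|\le b_i,\qquad\|\nabla^2\ell_i(\beta)\|\le b_i^2,\qquad\|\nabla^2\ell_i(\beta)-\nabla^2\ell_i(\beta')\|\le b_i^3\|\beta-\beta'\|.$$

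*Proof.* Drop the index $i$ and let $j=y_i$. Solving the link equations gives
$$\frac1{\pi_j}=\begin{cases}\sum_{k=1}^Je^{\theta_k-\theta_j}&\text{for (2.1) and (2.3)},\\[2pt](1+e^{-\eta_j})\prod_{k<j}(1+e^{\eta_k})&\text{for (2.4)},\\[2pt](1+e^{-\eta_j})(1+e^{\eta_{j-1}})\sum_{k\ge0}e^{-k(\eta_j-\eta_{j-1})}&\text{for (2.2)}.\end{cases}$$
Here $\theta_J=0$ and, for $k<J$, $\theta_k=\eta_k$ under (2.1) and $\theta_k=\eta_k+\dots+\eta_{J-1}$ under (2.3). Factors involving $\eta_0$ or $\eta_J$ are omitted. The last line is the geometric series applied to
$$\frac1{1+e^{-s}}-\frac1{1+e^{-t}}=\frac{1-e^{-(s-t)}}{(1+e^{-s})(1+e^{t})}.$$

Multiplying out, we obtain in every case
$$1/\pi_j=\sum_m\exp(v_m^TZ\beta),$$
with vectors $v_m$ that depend only on the link and on $j$. Let $v$ be a random vector that selects $v_m$ with probability $\pi_j\exp(v_m^TZ\beta)>0$. For $t$ near zero,
$$\ell(\beta+t)-\ell(\beta)=-\log E\exp(t^TZ^Tv).$$
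The first three derivatives of $-\ell$ at $\beta$ are therefore the mean, the covariance and the third central moments of $Z^Tv$.

A covariance matrix is positive semidefinite, so $\ell$ is concave. A vector $a$ lies in its null space exactly when $v_m^TZa$ is the same for all $m$, and this condition does not involve $\beta$.

If the sum over $m$ is finite, then $v$ is bounded. Otherwise $\|v\|\le2+2k$, where the series index $k$ is geometric with ratio at most $e^{-c_0}$. In both cases $E\|v\|^3$ is bounded by a constant. Since $\|Z\|$ is at most a constant times $1+\|x\|$, the three bounds follow. ∎

**Lemma 2.** *Let $f$ be a random smooth concave function on $K$ whose Hessian has Lipschitz constant $L=O_P(1)$. Let $\beta^\circ\in\Theta$ be a random point and $A$ a random symmetric matrix. Suppose there are constants $r,\lambda>0$ such that, with probability tending to one, $\lambda_{\min}(A)\ge\lambda$ and the closed ball of radius $r$ about $\beta^\circ$ lies in $\Theta$. Suppose also that, for a positive sequence $\delta\to0$,*
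$$S:=\nabla f(\beta^\circ)=O_P(\delta),\qquad D:=\nabla^2f(\beta^\circ)+A=O_P(\delta).$$
*Then any maximizer $\tilde\beta$ of $f$ over $\Theta$ satisfies $\tilde\beta=\beta^\circ+A^{-1}S+O_P(\delta^2)$.*

*Proof.* Put
$$z=\beta^\circ+A^{-1}S,\qquad s=\|A^{-1}S\|+\delta,\qquad\varepsilon=(\|D\|s+Ls^2+\delta^2)/\lambda.$$
Then $s=O_P(\delta)$ and $\varepsilon=O_P(\delta^2)$. With probability tending to one, the stated conditions on $A$ and $\beta^\circ$ hold, $\varepsilon\le\delta$ and $s\le r$. We work on this event.

Any $\beta$ on the sphere $\|\beta-z\|=\varepsilon$ is within $s$ of $\beta^\circ$, and so lies in $\Theta$. Expanding $\nabla f$ about $\beta^\circ$ gives $\|\nabla f(\beta)+A(\beta-z)\|\le\|D\|s+Ls^2$. Hence
$$(\beta-z)^T\nabla f(\beta)\le-\lambda\varepsilon^2+\varepsilon(\|D\|s+Ls^2)<0.$$

Suppose $\|\tilde\beta-z\|>\varepsilon$, and let $\beta$ be the point where the segment from $z$ to $\tilde\beta$ meets the sphere. Then $\tilde\beta-\beta$ is a positive multiple of $\beta-z$, and concavity gives
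$$f(\tilde\beta)\le f(\beta)+(\tilde\beta-\beta)^T\nabla f(\beta)<f(\beta).$$
This contradicts maximality, so $\|\tilde\beta-z\|\le\varepsilon$. ∎

### S2. Proof of Theorem 1

Let $B=N^{-1}\sum_ib_i^4$, which converges in probability to $Eb_1^4<\infty$. Since $b_i\ge1$, $B$ also bounds the averages of lower powers of $b_i$. Write $E^*$ for expectation given $\mathcal F_N$.

**Step 1: the full data.** Let $\mathcal I=-E\nabla^2\ell_1(\beta_{true})$. Differentiating $\sum_j\pi_{1j}=1$ once and twice gives
$$Eu_1(\beta_{true})=0,\qquad Eu_1(\beta_{true})u_1(\beta_{true})^T=\mathcal I.$$
If $a^T\mathcal Ia=0$ for some $a\ne0$, then Lemma 1 shows that, almost surely, $\nabla^2\ell_i(\beta)a=0$ for all $i$ and $\beta$. This contradicts Assumption 3, so $\mathcal I$ is positive definite.

Apply Lemma 2 with $f=N^{-1}\sum_i\ell_i$, $\beta^\circ=\beta_{true}$, $A=\mathcal I$, $L=B$ and $\delta=N^{-1/2}$. Here $S$ and $D$ are averages of independent, identically distributed, centered terms with finite variance, so both are $O_P(\delta)$. It follows that $\hat\beta_{full}\to\beta_{true}$ in probability. With probability tending to one, $\Theta$ therefore contains a ball of fixed radius about $\hat\beta_{full}$, and $\sum_iu_i=0$.

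**Step 2: proof of (i).** Now take $f=N^{-1}\sum_iw_i\ell_i$, $\beta^\circ=\hat\beta_{full}$ and $A=-M_N$. On the event of Step 1,
$$S=\frac1N\sum_i(w_i-1)u_i,\qquad D=\frac1N\sum_i(w_i-1)\nabla^2\ell_i(\hat\beta_{full}),\qquad L=\frac1N\sum_iw_ib_i^3.$$
Given $\mathcal F_N$, the $w_i$ are independent, with mean one and variance $(1-p_i)/p_i\le\kappa N/n$. Thus, with $\|\cdot\|_F$ the Frobenius norm,
$$E^*\|S\|^2\le\kappa B/n,\qquad E^*\|D\|_F^2\le d\kappa B/n,\qquad E^*L\le B.\tag{S.1}$$
By Markov's inequality and Assumption 3, Lemma 2 applies with $\delta=n^{-1/2}$. Its conclusion is (2.5).

**Step 3: proof of (ii).** Let $Q=V_N^{-1/2}A^{-1}$, which exists with probability tending to one. Since $QV_{Nc}Q^T=I_d$, we have $\|Q\|^2=1/\lambda_N$. By (2.5) and $\|A\|\le B$,
$$V_N^{-1/2}(\hat\beta_{sub}-\hat\beta_{full})=\sum_i\xi_i+O_P(n^{-1}\lambda_N^{-1/2}),\qquad\xi_i=N^{-1}(w_i-1)Qu_i,$$
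and the remainder is $o_P(1)$ by (2.6). Given $\mathcal F_N$, the $\xi_i$ are independent and centered, and their covariances sum to $I_d$. Moreover,
$$E^*(w_i-1)^4=(1-p_i)\{(1-p_i)^3+p_i^3\}/p_i^3\le p_i^{-3},$$
so
$$\sum_iE^*\|\xi_i\|^4\le\frac{\kappa^3B}{n^3\lambda_N^2}=o_P(1).$$

Every subsequence has a further subsequence along which, almost surely, both this sum and $E^*(\|\text{remainder}\|\wedge1)$ tend to zero. Along it, the theorems of Lyapunov and Slutsky give convergence of the conditional law to $N(0,I_d)$ almost surely. This proves (2.7).

**Step 4: proof of (iii).** Let $G=N^{-1}\sum_iu_iu_i^T$. By Lemma 1, replacing $\hat\beta_{full}$ by $\beta_{true}$ changes $G$ by at most $2B\|\hat\beta_{full}-\beta_{true}\|$ in norm. Hence $G\to\mathcal I$ in probability, and $\mu=\lambda_{\min}(G)^2/B$ has a positive constant limit.

For a unit vector $a$, put $\mu_k=N^{-1}\sum_i|a^Tu_i|^k$, which is at most $B$ for $k\le3$. The Cauchy–Schwarz inequality, used twice, gives
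$$\mu_1\ge\frac{\mu_2^2}{\mu_3}\ge\mu,\qquad\frac n{N^2}\sum_i\frac{(a^Tu_i)^2}{p_i}\ge\mu_1^2.\tag{S.2}$$
The second inequality needs only $\sum_ip_i\le n$. Minimizing over $a$, we obtain both
$$n\lambda_N\ge\mu^2-\frac nNB\qquad\text{and}\qquad n\lambda_N\ge(1-\max_ip_i)\mu^2.$$
These bounds prove the two cases of (iii). ∎

### S3. Proof of Theorem 2

Since $h_{(N-n)}>0$, the value $s=n-1$ satisfies the inequality defining $k$. So $k<n$ and $h_{(N-k)}<\tau$. If $k\ge1$, the failure of that inequality at $s=k-1$ rearranges to $h_{(N-k+1)}\ge\tau$. Hence $\sum_i(h_i\wedge\tau)=(n-k)\tau+k\tau=n\tau$, which shows that $p_i^{MV}=(h_i/\tau)\wedge1$.

This value minimizes $h_i^2/p+\tau^2p$ over $p\in[0,1]$. Summing over $i$ shows that $p^{MV}$ minimizes $\sum_ih_i^2/p_i$ subject to $\sum_ip_i=n$. The result follows because $N^2\operatorname{tr}(V_N)=\sum_ih_i^2/p_i-\sum_ih_i^2$. ∎

### S4. Proof of Theorem 3

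For any $\beta$, we have $p_i(\beta)\ge\rho n/N$ and $\sum_ip_i(\beta)\le n$. By Step 4, $n/N\to0$ therefore implies $1/\lambda_{\min}(\grave V_{Nc})=O_P(n)$.

Let $\alpha=n_0/(n_0+n)$, $A=-M_N$ and $f_k=N^{-1}\sum_iw_i^k\ell_i$ for $k=0,1$. Then $\hat\beta_{ts}$ maximizes $\alpha f_0+(1-\alpha)f_1$. The bounds (S.1) apply to $f_0$ given $\mathcal F_N$, with $n_0$ in place of $n$. They apply to $f_1$ given $\mathcal F_N$ and the pilot, with $\kappa\le1/\rho$. Since $\alpha\to0$ and $\alpha n_0^{-1/2}=o(n^{-1/2})$, Lemma 2 yields
$$\hat\beta_{pilot}-\hat\beta_{full}=o_P(1),\qquad\hat\beta_{ts}-\hat\beta_{full}=A^{-1}\nabla f_1(\hat\beta_{full})+o_P(n^{-1/2}).$$

By Lemma 1 and Assumption 3, $\max_ib_i^{-2}|h_i(\hat\beta_{pilot})-h_i|=o_P(1)$ and $\max_ib_i^{-1}h_i=O_P(1)$. By (S.2), $N^{-1}\sum_ih_i\ge\mu/B$. Consequently,
$$\omega:=\max_ib_i^{-2}|g_i(\hat\beta_{pilot})-g_i(\hat\beta_{full})|=o_P(1).$$

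Let $\breve V_{Nc}$ and $\breve V$ be computed with $p_i(\hat\beta_{pilot})$. Since $1/p_i=\max\{N/(ng_i),1\}$ and $g_i\ge\rho$,
$$n\|\breve V_{Nc}-\grave V_{Nc}\|\le\omega B/\rho^2=o_P(1).$$
Also $n\|\grave V_{Nc}\|\le B/\rho$. It follows that $1/\lambda_{\min}(\breve V_{Nc})=O_P(n)$ and $\grave V^{-1/2}\breve V^{1/2}\to I_d$ in probability.

The argument of Step 3, applied given $\mathcal F_N$ and the pilot, now shows that the conditional law of $\grave V^{-1/2}(\hat\beta_{ts}-\hat\beta_{full})$ converges to $N(0,I_d)$ in probability. Conditional distribution functions are bounded, so averaging over the pilot completes the proof. ∎
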